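\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\diam}{\textnormal{diam}}
\newcommand{\Bin}{\textnormal{Bin}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\title{On How Little Social Pressure Suffices to Escape\\ the Tragedy of the Commons on Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\bf
Korman and Vacus showed that hypocritical behavior can lead a population of defectors on a connected $\Delta$-regular network $G$ to full cooperation within $3\,\diam(G)+1$ rounds. Their theorem needs social pressure so strong that one neighbor is enough to deter defection. We weaken this requirement by a factor of $\epsilon\Delta-26\sqrt{\epsilon\Delta\ln\Delta}$, where $\epsilon\le 1/4$ is the initial density of non-defectors and $\Delta$ is large enough for this factor to exceed one. In the wider range, the only obstacle to full cooperation is a small ``shelter'', that is, a group in which defection sustains itself against all outside pressure. Up to a factor equal to the number of players, the probability of failure decays exponentially in the size of the smallest shelter. No expansion or local structure is assumed. The result becomes false if the constant $26$ is replaced by $0.4$. We also bound the time to cooperation. In the original range, and for every degree, we reduce it to $\diam(G)+1$ rounds with the same form of probability guarantee, and show that one round fewer is not always enough.
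}
\end{abstract}

\section*{Introduction}

A shared resource is hard to protect when each user bears the whole cost of restraint and receives almost none of its benefit. This is Hardin's tragedy of the commons~\cite{hardin}. Pressure from peers can keep a cooperative population in line, but in a population of defectors there are few peers to exert it.

Korman and Vacus~\cite{KV} found a way out through a third behavior. A \emph{hypocrite} contributes very little, but presses its neighbors as a cooperator would. If hypocrisy is punished at a suitable intermediate level, it first displaces defection, and the pressure it generates then makes real cooperation worthwhile. Their main theorem says that, on a regular network $G$, this happens within $3\,\diam(G)+1$ rounds, except with probability exponentially small in the number of players. For bipartite regular networks they obtain $\diam(G)+1$ rounds. We know of no later improvement of this theorem.

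Their argument relies on a \emph{single} non-defecting neighbor being enough to make a player stop defecting. The pressure from each individual must therefore exceed the whole cost of pretending, however many neighbors there are. Yet if a fraction $\epsilon$ of the players are initially non-defectors, and everyone has $\Delta$ neighbors, then a typical player is pressed by about $\epsilon\Delta$ of them. So we ask:
\begin{center}
{\em On which networks, and how fast, does full cooperation emerge\\ when it takes many neighbors to deter a defector?}
\end{center}

When $r$ neighbors are needed, the non-defectors follow the process called \emph{two-way $r$-bootstrap percolation}. Its behavior from a random start has been analyzed on tori by Schonmann~\cite{schonmann} and Zehmakan~\cite{Z-torus}. The related majority rule has been analyzed on spectral expanders~\cite{MNT,Z-exp} and on random regular graphs of large degree, where G\"artner and Zehmakan~\cite{GZ} proved convergence in $\Theta(\log_\Delta\log n)$ rounds on $n$ vertices. They also asked which properties of a graph are responsible for the success of that rule. For the irreversible majority rule, Balogh, Bollob\'as and Morris~\cite{BBM} and Collares, Erde, Geisler and Kang~\cite{CEGK} treated classes of graphs whose local structure resembles that of the hypercube, where the critical density has a correction of order $\sqrt{\log\Delta/\Delta}$. These results use the geometry, expansion or local sparseness of the network. Our aim is a result that, like the theorem of Korman and Vacus, applies to every regular network.

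\section*{Results}

Once several neighbors are needed, an obvious obstacle appears. A group of defectors, each having few neighbors outside the group, can go on defecting forever. Our main result is that, over a wide range of parameters, small groups of this kind are the only obstacle. We then determine the optimal diameter bound in the original range, show that the new range cannot be widened much, and obtain faster convergence on expanders. Finally, we carry the main bounds over to the model with costly punishments.

\subsection*{The main model}

We use the model of~\cite{KV} without change. There are $n$ players, placed on a connected $\Delta$-regular network $G$ with $\Delta\ge2$. A player with $a$ non-defector neighbors pays
\[
\begin{cases}
1 & \text{as a cooperator,}\\
\rho_d\, a & \text{as a defector,}\\
E_h+\rho_h\, a & \text{as a hypocrite,}
\end{cases}
\]
where $0<E_h<1$ and $0<\rho_h<\rho_d$. In round $0$, each player is independently a defector with probability $1-\epsilon$ (see Methods). In each later round, all players simultaneously adopt a cheapest behavior against the configuration of the previous round, with ties resolved at random. Let $T$ be the first round from which all players cooperate forever, with $T=\infty$ if there is none.

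Theorem~1 of~\cite{KV} states that if
\begin{equation}\label{eq:old}
(1-E_h)/\Delta<\rho_h<\rho_d-E_h,
\end{equation}
then $T\le3\,\diam(G)+1$ with probability at least $1-c^{-n}$, where $c>1$ depends only on $\epsilon$.

To go beyond Eq.~\eqref{eq:old}, define the \emph{tolerance}
\begin{equation}\label{eq:k}
k=\left\lfloor\min\left\{\frac1{\rho_d},\ \frac{E_h}{\rho_d-\rho_h}\right\}\right\rfloor .
\end{equation}
Defection is a cheapest behavior exactly when $a\le k$. We call the costs \emph{generic} if the minimum in Eq.~\eqref{eq:k} is not an integer, in which case defection never ties for cheapest. A \emph{shelter} is a non-empty set of players, each of which has at most $k$ neighbors outside the set. Such sets are called cohesive by Morris~\cite{morris} and robust by Zehmakan~\cite{Z-torus}. We write
\[
s=\text{the size of a smallest shelter},\qquad p=\Pr[\Bin(\Delta,\epsilon)\le k].
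\]
Under Eq.~\eqref{eq:old} we have $k=0$, the costs are generic, $s=n$, and $p=(1-\epsilon)^\Delta$.

\begin{theorem}\label{thm:main}
Let $G$ be a connected $\Delta$-regular network on $n$ players, and let $0<\epsilon\le1/4$. Suppose that
\begin{equation}\label{eq:new}
\frac{1-E_h}{\Delta}<\rho_h<\rho_d-\frac{E_h}{R},
\qquad\text{where}\quad
R=\max\left\{1,\ \epsilon\Delta-26\sqrt{\epsilon\Delta\ln\Delta}\right\}.
\end{equation}
\begin{itemize}
\item[(a)] For every integer $t\ge0$,
\[
\Pr[T>t+3]\ \le\ n\cdot p^{\,\min\left\{\frac{s}{10\Delta},\ \frac{t}{90(k+1)^2}\right\}} .
\]
\item[(b)] If the costs are generic, then $\Pr[T=\infty]\ge(1-\epsilon)^s$.
\item[(c)] Whatever the value of $s$, the expected number of players that fail to cooperate in at least one round $t\ge2$ is at most $3\Delta pn$. If $R>1$, then $p\le\Delta^{-338}$.
\end{itemize}
\end{theorem}

Fix $\epsilon$, $\Delta$ and generic costs as in the theorem, and let $n$ grow. Parts (a) and (b) then give a characterization: \emph{full cooperation emerges with probability $1-e^{-\Omega(n)}$ if and only if $s=\Omega(n)$.} Much less is needed for a probability tending to one. For instance, if also $k\le\epsilon\Delta/2$, then $p\le e^{-\epsilon\Delta/8}$. In that case, on every network with $s\ge160\ln(n)/\epsilon$, with probability at least $1-1/n$,
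\begin{equation}\label{eq:log}
T=O\left(1+\frac{(k+1)^2\log n}{\epsilon\Delta}\right).
\end{equation}
This bound does not involve the diameter, so it improves on~\cite{KV} for networks of large diameter even when $k=0$. For bounded $k$ its order is optimal. Some condition on the network is unavoidable as soon as $k\ge1$: for generic costs, full cooperation fails with probability tending to one on a long ring of near-cliques. Both examples are given in the SI, Section~\ref{sec:sharp}.

Theorem~\ref{thm:main} is proved in the SI, Section~\ref{sec:main}. Part (a) is the substantial one, and it has two ingredients. The first is probabilistic. If a player defects in a late round, we trace the responsible defectors back to round~$1$. There are too many possible histories for a union bound, and defections in round~$1$ can be strongly correlated. We show, however, that each history can be summarized by a set of representatives, each accounting for order $\Delta$ defectors of round~$1$. Naming a representative takes $O(\log\Delta)$ bits, while the defections it accounts for have probability at most a fixed power of $p$. The second ingredient is deterministic. A group of $w$ defectors either sustains defection forever, which requires a shelter of size at most $3w$, or its influence dies out within $O(1+(k+1)^2w/\Delta)$ rounds.

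In the original range we obtain the best possible bound in terms of the diameter.

\begin{theorem}\label{thm:diam}
Fix $0<\epsilon<1$. There is $c>1$ such that, on every connected $\Delta$-regular network with costs satisfying Eq.~\eqref{eq:old},
\[
\Pr[T>\diam(G)+1]\le\min\left\{n(1-\epsilon)^{n/2},\ c^{-n}\right\}.
\]
On the other hand, for every $\ell\ge3$ there are arbitrarily large regular networks of diameter $\ell$, with costs satisfying Eq.~\eqref{eq:old}, for which $\Pr[T>\diam(G)]\ge e^{-o(n)}$.
\end{theorem}

One might suspect that the term $\sqrt{\epsilon\Delta\ln\Delta}$ in Eq.~\eqref{eq:new} is an artifact of the union bound. In fact, only its coefficient can be improved.

\begin{theorem}\label{thm:sharp}
Fix $0<\epsilon\le1/4$, and let $\Delta$ be sufficiently large. There are generic costs satisfying Eq.~\eqref{eq:new} with $26$ replaced by $0.4$, a constant $\alpha=\alpha(\epsilon,\Delta)>0$, and arbitrarily large connected $\Delta$-regular networks, such that
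\[
s\ge\alpha n\qquad\text{and yet}\qquad\Pr[T=\infty]\ge1-e^{-\alpha n}.
\]
\end{theorem}

Expansion is not needed for cooperation, but it speeds it up. Call $G$ an \emph{$(\alpha,h)$-expander} if at least $h|A|$ edges leave every set $A$ of at most $\alpha n$ players.

\begin{theorem}\label{thm:exp}
Fix $\Delta\ge3$, $0<\epsilon\le1/4$ and costs satisfying Eq.~\eqref{eq:new}, and let $n\to\infty$.
\begin{itemize}
\item[(a)] Fix $\alpha>0$ and $k<h<\Delta$. On connected $\Delta$-regular $(\alpha,h)$-expanders, $T=O(\log\log n)$ with probability at least $1-1/n$, and $T=O(\log n)$ with probability $1-e^{-\Omega(n)}$.
\item[(b)] If the costs are generic, then on a uniformly random $\Delta$-regular network, with probability tending to one,
\[
T=(1+o(1))\,\frac{\ln\ln n}{\ln(\Delta-k-1)} .
\]
\end{itemize}
\end{theorem}

Part (b) is an analogue, with the leading constant, of the result of~\cite{GZ} for the majority rule.

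\subsection*{The model with costly punishments}

In the \emph{two-order model} of~\cite{KV}, a player decides separately whether to contribute ($\chi_1=1$) and whether to punish ($\chi_2=1$). With $a$ punishing neighbors it pays
\[
\bigl[\chi_1\alpha_1+(1-\chi_1)\,a\beta_1\bigr]+\bigl[\chi_2\alpha_2+(1-\chi_2)\,a\beta_2\bigr],
\]
where $\chi_1,\chi_2\in\{0,1\}$ and the four parameters are positive. A cooperator is a player that does both. Initially, each player punishes independently with probability $\epsilon'=2\epsilon/3$. Korman and Vacus prove convergence when $\alpha_1<\Delta\beta_1$ and $\alpha_2<\beta_2$. The latter condition says that punishing costs less than the penalty from a single neighbor, and it too can be relaxed by the factor $R$. In this model, put $k=\lfloor\alpha_2/\beta_2\rfloor$, and call the costs generic if $\alpha_2/\beta_2$ is not an integer.

\begin{theorem}\label{thm:two}
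In the two-order model on a connected $\Delta$-regular network, suppose that $\alpha_1<\Delta\beta_1$, and use $\epsilon'$ in place of $\epsilon$ throughout, including in $R$ and $p$. If $\epsilon'\le1/4$ and $\alpha_2<R\beta_2$, then the conclusions of Theorem~\ref{thm:main} hold. If $\alpha_2<\beta_2$, then the upper bound of Theorem~\ref{thm:diam} holds.
\end{theorem}

\section*{Discussion}

A natural measure of how mild the pressure is, is $\Delta\rho_d$, the most that a defector can ever pay, in units of the cost of cooperating. Eq.~\eqref{eq:old} forces $\Delta\rho_d>1+E_h(\Delta-1)$, which for fixed $E_h$ grows linearly with the degree. Eq.~\eqref{eq:new} can be met, by a suitable choice of $\rho_h$, as soon as $\Delta\rho_d>1-E_h+E_h\Delta/R$. As $\Delta\to\infty$ this tends to the constant $1-E_h+E_h/\epsilon$. Thus bounded total pressure suffices on regular networks without small shelters. Hypocrisy still matters in this regime. If it is unavailable and $\Delta\rho_d$ is a constant below $1/\epsilon$, then on a large complete network, by the law of large numbers, everyone defects from round $1$ on with probability tending to one.

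The widening of the range is a statement about large degrees. We have not optimized the constants, and $R>1$ requires $\epsilon\Delta>676\ln\Delta$. For smaller degrees, our gain over~\cite{KV} lies in the time bounds. We do not know the best coefficient between $0.4$ and $26$, nor whether the factor $(k+1)^2$ is necessary. Our proofs also use regularity, whereas the original range was treated in~\cite{KV} for irregular networks as well.

\section*{Methods}

Networks are finite, simple and undirected, and $\diam(G)$ is the largest distance between two players. The initial distributions are those of~\cite{KV}. In the main model, players start independently as defectors, hypocrites and cooperators with probabilities $1-\epsilon$, $\epsilon/2$ and $\epsilon/2$. In the two-order model, $(\chi_1,\chi_2)=(0,0)$ has probability $1-\epsilon$, and each other pair has probability $\epsilon/3$. All results are proved in the Supplementary Information (SI), and none relies on simulation. The standard tools that we use are stated in Section~\ref{sec:tools}.

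\clearpage
\appendix
\centerline{\Huge Supplementary Information}

\section{Preliminaries}

\subsection{Definitions}

Let $V$ be the set of players. We write $N(v)$ for the neighborhood of $v$, and $N(A)=\bigcup_{v\in A}N(v)$. Thus $N^t(v)$ is the set of endpoints of walks of length $t$ from $v$. For $X,Y\subseteq V$, put $d_X(v)=|N(v)\cap X|$ and $e(X,Y)=\sum_{y\in Y}d_X(y)=e(Y,X)$. Let $D_t$ be the set of defectors in round $t$. We always have $k<\Delta$ and $\rho_h>(1-E_h)/\Delta$. Define
\[
\Gamma(W)=\{v\in V:\ |N(v)\setminus W|\le k\}.
\]
The map $\Gamma$ is monotone, $\Gamma(\emptyset)=\emptyset$, and $\Gamma(V)=V$. A shelter is a non-empty set $S$ with $S\subseteq\Gamma(S)$. A set $W$ is \emph{persistent} if $\Gamma^t(W)\ne\emptyset$ for all $t$, so every shelter is persistent. Finally, let
\[
w_t(v)=\min\{|W|:\ v\in\Gamma^t(W)\}.
\]
This is the least number of initial defectors that can make $v$ defect in round $t$. Extremal sets of this kind were used in~\cite{BHSU} to study the time of irreversible bootstrap percolation on tori.

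\begin{lemma}\label{lem:reduction}
For all $t$ we have $D_t\subseteq\Gamma^t(D_0)$, with equality if the costs are generic. A player with no neighbor in $D_t$ cooperates in round $t+1$. In particular, $\Gamma^t(D_0)=\emptyset$ implies $T\le t+1$.
\end{lemma}

\begin{proof}
Defection is a cheapest behavior if and only if $\rho_da\le1$ and $\rho_da\le E_h+\rho_ha$, that is, if and only if $a\le k$. For generic costs both inequalities are then strict. Hence $D_{t+1}\subseteq\Gamma(D_t)$, with equality for generic costs, and the first assertion follows by monotonicity. If $a=\Delta$, then defection is not cheapest because $k<\Delta$, and hypocrisy is not cheapest because $E_h+\rho_h\Delta>1$. The last assertion follows from $\Gamma(\emptyset)=\emptyset$.
\end{proof}

\subsection{Standard tools}\label{sec:tools}

\begin{itemize}
\item[(F1)] \emph{Finner's inequality}~\cite{finner}. Let $g_1,\dots,g_m$ be non-negative functions of independent random variables, such that each variable is an argument of at most $\Delta$ of them. Then $\Ex\prod_i g_i\le\prod_i(\Ex\, g_i^\Delta)^{1/\Delta}$.

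\item[(F2)] In a graph of maximum degree at most $d$, at most $(ed)^{f-1}$ connected sets of $f$ vertices contain a given vertex~\cite{art}.

\item[(F3)] \emph{Binomial tails.} For $x\ge0$, $\Pr[\Bin(m,\epsilon)\le\epsilon m-x]\le e^{-x^2/(2\epsilon m)}$~\cite{JLR}. Moreover, fix $\epsilon$, let $m\to\infty$, and let $x=\Theta(\sqrt{m\ln m})$. Then each of $\Pr[\Bin(m,\epsilon)\le\epsilon m-x]$ and $\Pr[\Bin(m,\epsilon)>\epsilon m+x]$ equals $\exp\bigl(-(1+o(1))\,x^2/(2\epsilon(1-\epsilon)m)\bigr)$~\cite[Chapter~VII]{feller}.

\item[(F4)] \emph{The inequalities of Harris and McDiarmid} (see~\cite[Chapter~2]{JLR}). Two decreasing events of independent bits are non-negatively correlated. If a function $Y$ of $n$ independent bits changes by at most $L$ when one bit changes, then $\Pr[Y\le\Ex Y-x]\le e^{-x^2/(2nL^2)}$ for $x\ge0$.

\item[(F5)] For $d\ge3$ and $\delta>0$ there is $\alpha>0$ such that a uniformly random $d$-regular graph is an $(\alpha,d-2-\delta)$-expander with probability tending to one~\cite[Theorem~4.16]{HLW}. It is also connected with probability tending to one~\cite{JLR}.
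\end{itemize}

\subsection{Two counting lemmas}

\begin{lemma}\label{lem:count}
Let $0\le\beta<1/2$, and let $B$ and $Z$ be disjoint sets of players. Suppose that the players of $Z$ have integer ranks, and that each $z\in Z$ has at least $(1-\beta)\Delta$ neighbors that lie in $B$, or lie in $Z$ and have smaller rank than $z$. Then $|Z|\le|B|/(1-2\beta)$.
\end{lemma}

\begin{proof}
Say that these neighbors \emph{support} $z$. A player of $B$ supports at most $\Delta$ players. A player of $Z$ supports at most $\beta\Delta$ players, since it supports none of its own supporters. Hence $(1-\beta)\Delta|Z|\le\Delta|B|+\beta\Delta|Z|$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $k\le\Delta/4$ and $W\subseteq V$. The set $W^*=\bigcup_{t\ge0}\Gamma^t(W)$ has size at most $3|W|$. If $W$ is persistent, then $|W|\ge s/3$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:count} with $\beta=1/4$, $B=W$ and $Z=W^*\setminus W$, ranking $z$ by the first $t$ with $z\in\Gamma^t(W)$. This gives $|W^*|\le3|W|$.

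Suppose that $W$ is persistent. The set $S\subseteq W^*$ of players lying in $\Gamma^t(W)$ for infinitely many $t$ is non-empty, and it contains $\Gamma^t(W)$ for all large $t$. Each of its members lies in $\Gamma^{t+1}(W)\subseteq\Gamma(S)$ for some such $t$. So $S$ is a shelter, and $s\le3|W|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For generic costs, $v$ defects in round $t$ with probability at least $(1-\epsilon)^{w_t(v)}$. The core of this section is the following converse, which loses two rounds and a factor in the exponent. It holds for every $0<\epsilon<1$.

\begin{theorem}\label{thm:general}
Let $G$ be $\Delta$-regular. Let $\eta>0$ and $0<\xi<1$, assume that $\beta=k/\Delta+\eta$ is less than $1/2$, and put $\kappa=\eta(1-2\beta)/(2-2\beta)$. If
\begin{equation}\label{eq:hyp}
p^{\,\xi\kappa}\le\frac1{12\Delta^3},
\end{equation}
then for every player $v$ and every $t\ge0$,
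\[
\Pr\left[v\in\Gamma^{t+2}(D_0)\right]\le p^{\,(1-\xi)(1-\beta)\,w_t(v)/\Delta}.
\]
\end{theorem}

The idea of describing a set through the neighborhood of a much smaller one comes from Sapozhenko's container method~\cite{sap}. Claim~\ref{claim:tail} below is a tail bound of the type studied in~\cite{GLSS}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call $F\subseteq V$ \emph{linked} if it is connected in the graph that joins two players whenever $G$ has a walk of length $3$ between them. This graph has maximum degree at most $\Delta^3$. Let $X_F=|N(F)\cap\Gamma(D_0)|$.

\begin{claim}\label{claim:summary}
If $v\in\Gamma^{t+2}(D_0)$, then there is a linked set $F\ni v$ with
\[
X_F\ge(1-\beta)\,w_t(v)\qquad\text{and}\qquad X_F\ge\kappa\Delta|F|.
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:summary}]
Set $K_{t+2}=\{v\}$, and for $j=t+2,\dots,2$ set $K_{j-1}=N(K_j)\cap\Gamma^{j-1}(D_0)$. Since $K_j\subseteq\Gamma^j(D_0)$, each player of $K_j$ has at least $\Delta-k$ neighbors in $K_{j-1}$, for $j\ge2$. That is, $K_j\subseteq\Gamma(K_{j-1})$. Hence $v\in\Gamma^t(K_2)$, and so $|K_2|\ge w_t(v)$.

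Let $Z=K_2\cup\dots\cup K_{t+2}$ and $K=K_1\cup Z$. The set $Z$ is connected in $G$, so we can list it, starting from $v$, in such a way that every later player is adjacent to an earlier one. Start with $F=\emptyset$ and go through the list. Add the current player $z$ to $F$ if it has at least $\eta\Delta$ neighbors in $K\setminus N(F)$. The player $v$ is added, since $\Delta-k\ge\eta\Delta$.

From the moment $z$ has been processed, whether or not it was added, it has fewer than $\eta\Delta$ neighbors in $K\setminus N(F)$. Therefore, from that moment on,
\begin{equation}\label{eq:covered}
|N(z)\cap K_{j-1}\cap N(F)|\ge(1-\beta)\Delta\qquad\text{for every $j\ge2$ with $z\in K_j$.}
\end{equation}
In particular, a processed player is joined to the current set $F$ by a walk of length $2$. Every player added after $v$ is adjacent to a processed player, so it is joined to an earlier member of $F$ by a walk of length $3$. Thus the final set $F$ is linked.

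Let $B=K_1\cap N(F)$, so that $X_F\ge|B|$. By Eq.~\eqref{eq:covered} with $j=2$,
\[
\Delta|B|\ge e(B,K_2)\ge(1-\beta)\Delta|K_2|,
\]
which gives the first inequality. For the second, rank each $z\in Z\setminus B$ by the least $j\ge2$ with $z\in K_j$. By Eq.~\eqref{eq:covered}, Lemma~\ref{lem:count} applies to $B$ and $Z\setminus B$. Moreover, each addition to $F$ brought at least $\eta\Delta$ new players into $K\cap N(F)$, which is a subset of $B\cup Z$. Hence
\[
\eta\Delta|F|\le|B\cup Z|\le|B|+\frac{|B|}{1-2\beta}=\frac{\eta}{\kappa}\,|B|. \qedhere
\]
\end{proof}

\begin{claim}\label{claim:tail}
For every fixed $F\subseteq V$ and $x\ge0$, we have $\Pr[X_F\ge x]\le2^{|F|}p^{\,x/\Delta}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:tail}]
For $u\in N(F)$, let $g_u=p^{-1/\Delta}$ if $u\in\Gamma(D_0)$, and $g_u=1$ otherwise. The event $u\in\Gamma(D_0)$ has probability $p$, so $\Ex\, g_u^\Delta=1+(1-p)\le2$. The function $g_u$ depends only on the initial behaviors in $N(u)$, so each initial behavior is an argument of at most $\Delta$ of these functions. By (F1),
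\[
\Ex\, p^{-X_F/\Delta}\le2^{|N(F)|/\Delta}\le2^{|F|}.
\]
The claim follows from Markov's inequality.
\end{proof}

The set given by Claim~\ref{claim:summary} satisfies $X_F\ge(1-\xi)(1-\beta)w_t(v)+\xi\kappa\Delta|F|$. We take a union bound over all linked sets containing $v$, using (F2) and Claim~\ref{claim:tail}:
\[
\Pr\left[v\in\Gamma^{t+2}(D_0)\right]\le p^{\,(1-\xi)(1-\beta)w_t(v)/\Delta}\sum_{f\ge1}\left(2e\Delta^3p^{\,\xi\kappa}\right)^f .
\]
By Eq.~\eqref{eq:hyp}, the sum is at most $\sum_{f\ge1}(e/6)^f<1$. This proves Theorem~\ref{thm:general}.
\end{proof}

Next we need a lower bound on $w_t(v)$. Symmetric threshold dynamics end in a cycle of length at most two~\cite{GO}, and a decreasing energy bounds the time this takes by a multiple of the number of edges~\cite{GFP}. Such a bound gets worse as the degree grows, whereas we need one that gets better. We use the same energy, but subtract from it its minimum over sub-configurations.

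\begin{lemma}\label{lem:time}
Let $k\le\Delta/4$. If $W$ is not persistent and $\Gamma^t(W)\ne\emptyset$, then $t\le27(k+1)^2|W|/\Delta$.
\end{lemma}

\begin{proof}
Write $W_j=\Gamma^j(W)$, $A_j=V\setminus W_j$, $m=|W^*|$ and $U=V\setminus W^*$. Then $U\subseteq A_j$ for all $j$. With $\theta=k+1/2$, we have $A_{j+1}=\{x:d_{A_j}(x)>\theta\}$. Define the symmetric function
\[
\En(X,Y)=\theta\,(|X|+|Y|)-e(X,Y),
\]
and put
\[
\En_j=\En(A_j,A_{j+1}),\qquad
M_j=\min\{\En(X,Y):\ U\subseteq X\subseteq A_j,\ U\subseteq Y\subseteq A_{j+1}\},\qquad
\Phi_j=\En_j-M_j\ge0 .
\]
Since $\En(X,Y)=\theta|Y|+\sum_{x\in X}(\theta-d_Y(x))$ and $\En_{j+1}=\En(A_{j+2},A_{j+1})$, we have
\begin{equation}\label{eq:drop}
\En_j-\En_{j+1}=\sum_{x\in(A_j\setminus A_{j+2})\cup(A_{j+2}\setminus A_j)}\left|d_{A_{j+1}}(x)-\theta\right| .
\end{equation}
Each term of this sum is at least $1/2$.

\begin{claim}\label{claim:start}
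$\Phi_0\le\theta^2m/(\Delta-\theta)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:start}]
Let $(X,Y)$ attain $M_0$, and put $X'=A_0\setminus X$ and $Y'=A_1\setminus Y$. Then
\[
\Phi_0=\theta\,(|X'|+|Y'|)-e',\qquad\text{where } e'=e(A_0,A_1)-e(X,Y).
\]
Since $Y'\subseteq A_1$, we have $e'\ge e(A_0,Y')\ge\theta|Y'|$, and so $\Phi_0\le\theta|X'|$. Each player of $W_1$ has at most $k$ neighbors in $A_0$, so also $e'\ge e(X',A_1)\ge\Delta|X'|-\theta|W_1|$. Together with $\Phi_0\ge0$, this gives
\[
(\Delta-\theta)|X'|\le\theta\,(|Y'|+|W_1|)\le\theta m,
\]
because $Y'$ and $W_1$ are disjoint subsets of $W^*$. The claim follows.
\end{proof}

Call $j\ge0$ an \emph{exit round} if some player of $W_j$ lies in none of $W_{j+2},W_{j+4},\dots$.

\begin{claim}\label{claim:step}
For all $j$ we have $\Phi_{j+1}\le\Phi_j$. If $j$ is not an exit round and $W_{j+2}\ne W_j$, then $\Phi_{j+1}\le\Phi_j-1/2$.
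\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:step}]
Let $(Y,X)$ attain $M_{j+1}$, so that $U\subseteq Y\subseteq A_{j+1}$ and $U\subseteq X\subseteq A_{j+2}$. The pair $(X\cap A_j,Y)$ is admissible for $M_j$. Hence
\begin{equation}\label{eq:M}
M_j-M_{j+1}\le\sum_{x\in X\setminus A_j}(d_Y(x)-\theta)\le\En_j-\En_{j+1},
\end{equation}
where the second inequality follows from $d_Y\le d_{A_{j+1}}$ and Eq.~\eqref{eq:drop}. This says that $\Phi_{j+1}\le\Phi_j$.

By minimality, every $x\in X\setminus U$ has $d_Y(x)>\theta$, since otherwise removing it would lower the energy. Likewise, every $y\in Y\setminus U$ has $d_X(y)>\theta$. As $U$ is contained in every $A_i$, induction gives $Y\subseteq A_{j+2i-1}$ and $X\subseteq A_{j+2i}$ for all $i\ge1$. So any player of $X\setminus A_j$ would make $j$ an exit round. If $j$ is not an exit round, the sum in Eq.~\eqref{eq:M} is therefore empty, and $M_j\le M_{j+1}$. Then $\Phi_j-\Phi_{j+1}\ge\En_j-\En_{j+1}$, which is at least $1/2$ when $W_{j+2}\ne W_j$.
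\end{proof}

\begin{claim}\label{claim:exit}
There are at most $2(k+2)m/(\Delta-k)$ exit rounds $j\ge1$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:exit}]
For each such $j$, choose $x_j\in W_j$ lying in none of $W_{j+2},W_{j+4},\dots$. We count the pairs $(j,y)$ with $y\in N(x_j)\cap W_{j-1}$. Each exit round $j\ge1$ is in at least $\Delta-k$ pairs.

Fix $y\in W^*$, and let $j_1<\dots<j_r$ be rounds of the same parity that are paired with $y$, where $r\ge3$. The players $x_{j_1},\dots,x_{j_r}$ are distinct neighbors of $y$. For $i\le r-2$ we have $j_i\le j_r-4$, and so $x_{j_i}\notin W_{j_r-2}$. But $y\in W_{j_r-1}$ has at most $k$ neighbors outside $W_{j_r-2}$. Hence $r\le k+2$. Counting both parities, each of the $m$ players of $W^*$ is in at most $2(k+2)$ pairs.
\end{proof}

If $W_{j+2}=W_j$ for some $j\le t$, then $W_{t+2i}=W_t\ne\emptyset$ for all $i$, and $W$ is persistent. So $W_{j+2}\ne W_j$ for all $j\le t$. By Claim~\ref{claim:step}, at most $2\Phi_0$ of the rounds $1,\dots,t$ are not exit rounds. Claims~\ref{claim:start} and~\ref{claim:exit} now give
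\[
t\le\frac{2(\theta^2+k+2)\,m}{\Delta-\theta}.
\]
Here $\theta^2+k+2=(k+1)^2+\frac54\le\frac94(k+1)^2$, and $\Delta-\theta\ge\frac34\Delta-\frac12\ge\Delta/2$. Finally, $m\le3|W|$ by Lemma~\ref{lem:closure}. This proves Lemma~\ref{lem:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Eq.~\eqref{eq:new} gives $k\le E_h/(\rho_d-\rho_h)<R$. In particular $k\le\Delta/4$. We first show that, for all $v$ and $t$,
\begin{equation}\label{eq:local}
\Pr\left[v\in\Gamma^{t+2}(D_0)\right]\le p^{\,5w_t(v)/(16\Delta)}.
\end{equation}
\begin{itemize}
\item If $R=1$, then $k=0$, and $v\in\Gamma^t(W)$ if and only if $N^t(v)\subseteq W$. Thus $w_t(v)=|N^t(v)|$. This is non-decreasing in $t$, because $|N(A)|\ge|A|$ in a regular network. The probability in Eq.~\eqref{eq:local} equals $(1-\epsilon)^{w_{t+2}(v)}\le p^{\,w_t(v)/\Delta}$.

\item If $R>1$, then $\epsilon\Delta>676\ln\Delta$, so certainly $\Delta\ge12$. By (F3), $p\le\Delta^{-26^2/2}=\Delta^{-338}$. Apply Theorem~\ref{thm:general} with $\xi=1/2$ and $\eta=3/8-k/\Delta\ge1/8$. Then $\beta=3/8$ and $\kappa=\eta/5\ge1/40$. So $p^{\,\xi\kappa}\le\Delta^{-338/80}\le\Delta^{-4}$, and Eq.~\eqref{eq:hyp} holds. Since $(1-\xi)(1-\beta)=5/16$, we obtain Eq.~\eqref{eq:local}.
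\end{itemize}
A set attaining $w_t(v)$ is either persistent or not. By Lemmas~\ref{lem:closure} and~\ref{lem:time}, respectively,
\[
w_t(v)\ge\min\left\{\frac s3,\ \frac{\Delta t}{27(k+1)^2}\right\}.
\]
By Lemma~\ref{lem:reduction}, $T>t+3$ implies $\Gamma^{t+2}(D_0)\ne\emptyset$. Summing Eq.~\eqref{eq:local} over $v$ proves (a), as $5/48>1/10$ and $5/432>1/90$.

For (b), a given smallest shelter lies in $D_0$ with probability $(1-\epsilon)^s$. For generic costs it then lies in every $D_t$.

For (c), let $W=\Gamma(D_0)$, so that $\Ex|W|=pn$. By Lemma~\ref{lem:reduction}, $D_t\subseteq W^*$ for all $t\ge1$, and every player outside $N(W^*)$ cooperates in all rounds $t\ge2$. By Lemma~\ref{lem:closure}, $|N(W^*)|\le3\Delta|W|$. The bound on $p$ was shown above.
\end{proof}

When the tolerance is small compared with the degree, Theorem~\ref{thm:general} also gives the exact exponent of the failure probability.

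\begin{corollary}
Fix $0<\epsilon<1$. Consider a sequence of connected regular networks with $\Delta\to\infty$, and generic costs with $\rho_h>(1-E_h)/\Delta$ and $k=o(\Delta)$. Let $\sigma$ be the size of a smallest persistent set. If $\sigma/\ln n\to\infty$, then $\Pr[T=\infty]=(1-\epsilon)^{(1+o(1))\sigma}$.
\end{corollary}

\begin{proof}
With probability $(1-\epsilon)^\sigma$, the set $D_0$ contains a given smallest persistent set, and then $T=\infty$. For the upper bound, note that
\[
p\le(1-\epsilon)^{\Delta-k}\sum_{i\le k}\binom\Delta i=(1-\epsilon)^{(1-o(1))\Delta}.
\]
So for any fixed small $\xi=\eta$, Eq.~\eqref{eq:hyp} eventually holds. A given network has finitely many non-persistent sets, so $w_t(v)\ge\sigma$ for all $v$ once $t$ is large. Theorem~\ref{thm:general} and Lemma~\ref{lem:reduction} give $\Pr[T=\infty]\le n(1-\epsilon)^{((1-\eta)^2-o(1))\sigma}$. Since $\ln n=o(\sigma)$ and $\eta$ is arbitrary, the result follows.
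\end{proof}

\section{Proof of Theorem~\ref{thm:diam}}

\begin{proof}[Proof of the upper bound]
Under Eq.~\eqref{eq:old} we have $k=0$, so $v\in D_t$ if and only if $N^t(v)\subseteq D_0$. This is the propagation rule of~\cite{KV}. Let $\ell=\diam(G)$. Any walk can be lengthened by two steps without changing its endpoints, so $N^{\ell-1}(v)\cup N^\ell(v)=V$. By regularity, $|N^\ell(v)|\ge|N^{\ell-1}(v)|$. Hence $|N^\ell(v)|\ge n/2$, and Lemma~\ref{lem:reduction} gives
\[
\Pr[T>\ell+1]\le\Pr[D_\ell\ne\emptyset]\le n(1-\epsilon)^{n/2}.
\]
For $n$ at least some $n_0(\epsilon)$, this is at most $(1-\epsilon)^{n/4}$. For $n<n_0$, we use instead $\Pr[T>\ell+1]\le\Pr[D_0\ne\emptyset]\le1-\epsilon^{n_0}$. Both bounds are at most $c^{-n}$ for a suitable $c=c(\epsilon)>1$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We use a variant of the de Bruijn graph. Fix $\ell\ge3$ and let $q\to\infty$. On $\mathbb Z_q^\ell\times\mathbb Z_7$, draw the arcs
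\[
(x_1,\dots,x_\ell;\,i)\longrightarrow(x_2,\dots,x_\ell,y;\,i+b),\qquad y\in\mathbb Z_q,\quad b\in\{1,2,4\}.
\]
The set $\{1,2,4\}$ is disjoint from its negative in $\mathbb Z_7$, so there are no loops and no opposite arcs. All in-degrees and out-degrees equal $3q$. Forgetting the directions gives a simple regular network with $\Delta=6q$ and $n=7q^\ell$. Every element of $\mathbb Z_7$ is a sum of three, and hence of $\ell$, terms from $\{1,2,4\}$. So the diameter is at most $\ell$. It equals $\ell$ for large $q$, since a ball of radius $\ell-1$ contains $O(q^{\ell-1})=o(n)$ players.

Take $E_h=1/2$, $\rho_h=1/(2\Delta-1)$ and $\rho_d=3/4$. These satisfy Eq.~\eqref{eq:old}, and $E_h+\rho_h(\Delta-1)<1$. So a player with a defecting neighbor does not cooperate in the next round. A given player defects in round $\ell-1$ with probability at least $(1-\epsilon)^{\Delta^{\ell-1}}=e^{-o(n)}$, and in that event $T>\ell$.
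\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We begin with the two simpler examples mentioned after Theorem~\ref{thm:main}. In both, $\Delta$ and $\epsilon\le1/4$ are fixed and $n\to\infty$.

\begin{itemize}
\item Take many copies of $K_{\Delta+1}$, remove one edge from each, and join the copies in a ring through the endpoints of the removed edges. The result is connected and $\Delta$-regular. If $k\ge1$, every copy is a shelter. With probability tending to one some copy lies in $D_0$, and then $T=\infty$ for generic costs.

\item Let $\Delta$ be even and $k\le\Delta/4$. Arrange groups of $\Delta/2$ players in a ring, joining consecutive groups completely. A shelter that meets a group contains at least $\Delta/2-k$ players of each adjacent group, so $s\ge n/2$. If $2t+1$ consecutive groups lie in $D_0$, then the middle one defects in round $t$. Take the largest $t$ with $(1-\epsilon)^{(2t+1)\Delta/2}\ge n^{-1/2}$. There are $\Omega(n/\log n)$ disjoint runs of this length, so with probability tending to one $T>t=\Omega(\log n/(\epsilon\Delta))$. This matches Eq.~\eqref{eq:log} for bounded $k$.
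\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $L=\sqrt{\epsilon\Delta\ln\Delta}$ and $k=\lfloor\epsilon\Delta-0.4L\rfloor-1$. Take
\[
E_h=\frac12,\qquad\rho_h=\frac1\Delta,\qquad\rho_d=\frac1\Delta+\frac1{2k+1}.
\]
Since $2k+1<\Delta$, the minimum in Eq.~\eqref{eq:k} is $E_h/(\rho_d-\rho_h)=k+1/2<\epsilon\Delta-0.4L$. So the costs are generic, have tolerance $k$, and satisfy the modified Eq.~\eqref{eq:new}.

Let $d=k+3$ and $q=\Delta+1-d$. By (F5), for some $\alpha_0>0$ there are connected $d$-regular $(\alpha_0,k+\frac12)$-expanders $H$ with an arbitrarily large number $m$ of vertices. Let $G$ be the Cartesian product of $H$ and $K_q$. Its players are the pairs $(x,i)$ with $x\in V(H)$ and $1\le i\le q$. The players with a given $x$ form a clique, the \emph{block} of $x$, and $(x,i)$ is also adjacent to $(y,i)$ for every neighbor $y$ of $x$ in $H$. Thus $G$ is connected and $\Delta$-regular, with $n=qm$.

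Let $S$ be a shelter, and choose $i$ such that $A=\{x:(x,i)\in S\}$ is non-empty. At most $k|A|$ edges of $H$ leave $A$, so $|A|>\alpha_0m$. Hence $s\ge\alpha_0n/q$.

Put $b=\epsilon d+0.63L$. Call $x\in V(H)$ \emph{quiet} if, in round $0$,
\begin{itemize}
\item[(i)] the block of $x$ contains at most $k-b$ non-defectors, and
\item[(ii)] every player of this block has at most $b$ non-defector neighbors outside the block.
\end{itemize}
The block of a quiet vertex lies in $D_1$. The probability $\pi$ of being quiet depends only on $\epsilon$ and $\Delta$.

\begin{claim}\label{claim:quiet}
For large $\Delta$ we have $d\pi\ge6$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:quiet}]
As $\Delta\to\infty$, we have $d\sim\epsilon\Delta$ and $q\sim(1-\epsilon)\Delta$. By (F3),
\[
\Pr[\Bin(d,\epsilon)>b]=\Delta^{-0.63^2/(2\epsilon(1-\epsilon))+o(1)}\le\Delta^{-1.05},
\]
since $2\epsilon(1-\epsilon)\le3/8$. So (ii) holds with probability $1-o(1)$. Next, $k-b=\epsilon q-1.03L+O(1)$. By (F3) again, (i) holds with probability
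\[
\Delta^{-1.03^2/(2(1-\epsilon)^2)+o(1)}\ge\Delta^{-0.95},
\]
since $2(1-\epsilon)^2\ge9/8$. The two conditions concern disjoint sets of players, so they are independent. Therefore $d\pi\ge(1-o(1))\,\epsilon\Delta^{0.05}\to\infty$.
\end{proof}

Now fix such a $\Delta$. For $Q\subseteq V(H)$, let $Y(Q)$ be the number of edges of $H$ inside $Q$, minus $2|Q|$. Let $Q$ be the set of quiet vertices. Being quiet is a decreasing event in the set of initial non-defectors. By Harris's inequality and Claim~\ref{claim:quiet},
\[
\Ex\, Y(Q)\ge m\,(d\pi^2/2-2\pi)\ge m\pi .
\]
The initial behavior of one player affects the quietness of at most $d+1$ vertices, and so changes $Y(Q)$ by at most $(d+1)(d+2)$. By McDiarmid's inequality, $Y(Q)>0$ with probability at least $1-e^{-\alpha'n}$, for some $\alpha'=\alpha'(\epsilon,\Delta)>0$.

Suppose that $Y(Q)>0$. Repeatedly delete from $Q$ a vertex with at most two neighbors in the current set. This never decreases $Y$, so it ends at a non-empty set $Q'$ in which every vertex has at least three neighbors. Each player in the union of the blocks of $Q'$ has at most $d-3=k$ neighbors outside this union. So the union is a shelter contained in $D_1$, and $T=\infty$. The theorem follows with $\alpha=\min\{\alpha_0/q,\alpha'\}$.
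\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}

\begin{lemma}\label{lem:exp}
Let $G$ be a $\Delta$-regular $(\alpha,h)$-expander, with $k\le\Delta/4$ and $k<h<\Delta$. Put $\lambda=(\Delta+h-2k)/(\Delta-h)>1$. Then $w_t(v)\ge\min\{\alpha n/3,\lambda^t\}$ for all $v$ and $t$.
\end{lemma}

\begin{proof}
Let $|W|\le\alpha n/3$, $X=\Gamma^j(W)$ and $Y=\Gamma(X)$. By Lemma~\ref{lem:closure}, $|X\cup Y|\le\alpha n$. A set $A$ of at most $\alpha n$ players spans at most $(\Delta-h)|A|/2$ edges. Every edge counted by $e(X,Y)$ lies inside $X\cup Y$, and it is counted twice only if it lies inside $X\cap Y$. Hence
\[
(\Delta-k)|Y|\le e(X,Y)\le\frac{\Delta-h}2\,\bigl(|X\cup Y|+|X\cap Y|\bigr)=\frac{\Delta-h}2\,\bigl(|X|+|Y|\bigr).
\]
This rearranges to $|Y|\le|X|/\lambda$. So $\Gamma^t(W)\ne\emptyset$ requires $|W|\ge\lambda^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Eq.~\eqref{eq:local} and Lemmas~\ref{lem:reduction} and~\ref{lem:exp} give
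\[
\Pr[T>t+3]\le n\cdot p^{\,\frac5{16\Delta}\min\{\alpha n/3,\ \lambda^t\}} .
\]
For large $n$, this is at most $1/n$ for a suitable $t=\log_\lambda\ln n+O(1)$, and it is $e^{-\Omega(n)}$ for $t=\lceil\log_\lambda n\rceil$. This proves (a).

For (b), put $b=\Delta-k-1$. Since $\Delta\ge3$ and $k\le\Delta/4$, we have $b\ge2$. By (F5), we may take $h=\Delta-2-\delta>k$ for any fixed $0<\delta<1$. Then $\lambda=(2b-\delta)/(2+\delta)$, which tends to $b$ as $\delta\to0$. This gives the upper bound.

The lower bound holds on every $\Delta$-regular network. Given $v$, define $S_{-1}=\emptyset$ and $S_0=\{v\}$. Obtain $S_{i+1}$ from $S_i$ by adding, for each $u\in S_i\setminus S_{i-1}$, just enough neighbors of $u$ to ensure that it has at least $\Delta-k=b+1$ neighbors in $S_{i+1}$. For $i\ge1$, the player $u$ already has a neighbor in $S_{i-1}$, so at most $b$ players are added for it. Thus
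\[
|S_t|\le1+(b+1)(1+b+\dots+b^{t-1})\le3b^t .
\]
Also $S_i\subseteq\Gamma(S_{i+1})$ for all $i$. For generic costs, $S_t\subseteq D_0$ therefore implies $v\in D_t$, and so $T>t$.

Take $t=\lfloor(1-\delta)\log_b\ln n\rfloor$. The event $S_t\subseteq D_0$ has probability at least $(1-\epsilon)^{3(\ln n)^{1-\delta}}=n^{-o(1)}$, and depends only on the ball of radius $t$ around $v$. A greedy choice gives at least $n/\Delta^{2t+1}=n^{1-o(1)}$ players whose balls are disjoint. The corresponding events are independent, so with probability tending to one at least one of them occurs. As $\delta$ is arbitrary, (b) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

Korman and Vacus~\cite{KV} reduce the two-order model to the main model. For our purposes it is enough to check that Lemma~\ref{lem:reduction} remains valid.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $D_t$ be the set of players with $\chi_2=0$ in round $t$. Each player lies in $D_0$ independently with probability $1-\epsilon'$, and no player of $D_t$ is a cooperator. The cost is the sum of a term depending on $\chi_1$ and a term depending on $\chi_2$, and these are minimized separately. The choice $\chi_2=0$ is optimal if and only if $a\beta_2\le\alpha_2$, that is, $a\le k$. For generic costs it is then the only optimal choice. Hence $D_{t+1}\subseteq\Gamma(D_t)$, with equality for generic costs.

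Under the first set of hypotheses $k<R$, and under the second $k=0$. In both cases $k<\Delta$. Since also $\alpha_1<\Delta\beta_1$, a player with no neighbor in $D_t$ chooses $\chi_1=\chi_2=1$ in round $t+1$. So Lemma~\ref{lem:reduction} holds. The proofs of Theorem~\ref{thm:main} and of the upper bound in Theorem~\ref{thm:diam} use the costs only through that lemma and through the relations $k<R$ and $k=0$, respectively. They therefore apply with $\epsilon'$ in place of $\epsilon$.
\end{proof}

\end{document}
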